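# EFFICIENT NONPARAMETRIC SPOT VOLATILITY FROM OPTIONS

Claude

*Autonomous unpublished manuscript*

We propose an estimator of the spot variance of an Itô semimartingale from one cross-section of noisy options with time to maturity $T\downarrow0$ and log-strike mesh $\overline\Delta\asymp T^\alpha$. The observation errors are conditionally independent and proportional in size to the option prices, the jump activity is bounded by $r\in[0,2)$, and the characteristics satisfy moment and smoothness conditions. For $1/2<\alpha<5/2-r$, the estimation error is of order $\sqrt{\overline\Delta}\,T^{-1/4}|\ln T|^{-5/4}$ and obeys a feasible Central Limit Theorem. This improves on the characteristic function estimator of Todorov (2019) by the factor $|\ln T|^{5/4}$ that separated it from the known lower bound. For equidistant log-strikes and bounded classes of semimartingales and error laws, we also find the exact asymptotic minimax risk, constant included. Our estimator attains it when tuned with $r$. For $\alpha\ge5/2-r$, the minimax rate over these classes is $T^{1-r/2}$.

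*AMS subject classifications:* Primary 62G20, 60F05; secondary 62C20, 91G20.

*Keywords and phrases:* asymptotic efficiency, Itô semimartingale, jumps, minimax risk, options, spot volatility.

## 1. Introduction

Options that are close to expiration reveal the current diffusive volatility of the underlying asset. Todorov [13] turned this fact into a nonparametric estimator by replicating the conditional characteristic function of the return with an option portfolio. Let $T$ be the time to maturity and $\overline\Delta\asymp T^\alpha$ the mesh of the log-strikes. For jump activity $r\le1$, for $1/2<\alpha<5/2-r$, and for a sufficiently wide strike range, he proved a Central Limit Theorem (CLT) with an error of exact order $\sqrt{\overline\Delta}/T^{1/4}$. He also proved, for Lévy models with finite activity jumps, a minimax lower bound that is smaller by the factor $|\ln T|^{5/4}$. The goal of this paper is to determine how accurately volatility can in fact be recovered.

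When errors are proportional to prices, the most informative options are those whose prices are most elastic in volatility. These lie about $\sqrt{|\ln T|}$ standard deviations out of the money. They are cheap, so they hardly affect the characteristic function portfolio. We use instead a payoff that grows like the reciprocal of the Gaussian density up to a cutoff and then vanishes.

Under the assumptions of Section 3.2, for $r\in[0,2)$ and $1/2<\alpha<5/2-r$, the resulting estimator has an error of order $\sqrt{\overline\Delta}\,T^{-1/4}|\ln T|^{-5/4}$ and satisfies a feasible CLT. Jumps of infinite variation are allowed, and only strikes in a shrinking neighborhood of the current price are needed. A data-driven cutoff achieves the same rate without knowledge of $r$.

We further show that the estimator is efficient. Suppose that the log-strikes are equidistant and that the relative standard deviation of the errors is bounded by $\varsigma$. For $\alpha$ as above, the minimax mean squared error for the spot variance $V$ over a bounded class of semimartingales and error laws, normalized by $V^{3/2}$, is asymptotically

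$$
\frac{10\,\varsigma^2\,\overline\Delta}{\sqrt T\,(\theta|\ln T|)^{5/2}},\qquad \theta=1\wedge\Big(\frac52-r-\alpha\Big).
$$

For $\alpha\ge5/2-r$ it is of order $T^{2-r}$, and error-free option prices would not reduce this order.

The paper is related to three strands of literature. First, the estimator of [13] has been refined by means of higher-order expansions of the characteristic function, see [14], [2] and, in particular, the bias reduction of Todorov and Zhang [15] based on two maturities. These refinements address bias. The contribution of the observation errors stays of order $\sqrt{\overline\Delta}/T^{1/4}$, see [3], and it is this contribution that we reduce. Second, the moneyness scale $\sqrt{T|\ln T|}$ was identified by Mijatović and Tankov [11] as the one at which jumps take over from diffusion in option prices, see also [4]. The same scale produces the logarithm in the lower bound of [13]. Third, our classes of models, and the idea of concealing a change in volatility with small jumps, follow the work of Jacod and Reiß [8] on high-frequency returns.

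Section 2 introduces the option portfolio. Section 3 contains the feasible estimator and its limit theory, and Section 4 the minimax results. All proofs are in Section 5.

## 2. Option Portfolios and Volatility Information across Strikes

The asset price $X$ is defined on a filtered probability space with $\sigma$-field $\mathcal F^{(0)}$ and filtration $(\mathcal F_s)$. We fix the time $t$. Interest rates and dividends are zero, and $X$ is a martingale under the risk-neutral measure $\mathbb Q$, which is locally equivalent to the statistical one. Under $\mathbb Q$, the log-price $x=\ln X$ satisfies

$$
x_s=x_t+\int_t^s a_u\,du+\int_t^s\sigma_u\,dW_u+\int_t^s\!\!\int_{\mathbb R}y\,\widetilde\mu(du,dy),\qquad s\ge t. \tag{2.1}
$$

Here $W$ is a Brownian motion and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_u(dy)du$. We want to estimate $V_t=\sigma_t^2$. The out-of-the-money option with log-strike $k$ has price

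$$
\kappa_T(k)=\begin{cases}\mathbb E^{\mathbb Q}_t(e^k-X_{t+T})^+,&k\le x_t,\\ \mathbb E^{\mathbb Q}_t(X_{t+T}-e^k)^+,&k>x_t.\end{cases}
$$

For a smooth compactly supported $f$ and a scale $v>0$, the spanning formula of [1] gives

$$
\Pi(f,v):=\mathbb E_t^{\mathbb Q}f\Big(\frac{x_{t+T}-x_t}{v\sqrt T}\Big)=f(0)+\int_{\mathbb R}h_{f,v}(k)\kappa_T(k)\,dk, \tag{2.2}
$$

where

$$
h_{f,v}(k)=e^{-k}\Big(\frac{f''}{v^2T}-\frac{f'}{v\sqrt T}\Big)\Big(\frac{k-x_t}{v\sqrt T}\Big).
$$

Let $Z$ be standard normal with density $\phi$, and put $\psi(z)=\mathbb E(Z-z)^+$. The classical bounds for Mills' ratio give

$$
z^2+1\le\frac{\phi(z)}{\psi(|z|)}\le z^2+3,\qquad \frac{|\psi'(z)|}{\psi(z)}\le C(1+|z|),\qquad z\in\mathbb R. \tag{2.3}
$$

To motivate the choice of $f$, note that near the money $\kappa_T(k)\approx X_t\sigma_t\sqrt T\psi(|z|)$, where $z=(k-x_t)/(\sigma_t\sqrt T)$. The elasticity of this expression in $\sigma_t$ is $\phi(z)/\psi(|z|)\approx z^2$. With proportional errors, an option therefore carries information of order $z^4$, and the options with $|z|\le\zeta$ together carry information proportional to $\zeta^5$. To collect it, the amount invested at moneyness $z$ should be proportional to $z^2$.

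Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For a cutoff $\zeta\ge4$, set

$$
p(z)=z^2\chi(|z|-\zeta),\qquad g=\frac p\phi,\qquad m_0=\int p(z)\,dz,\qquad m_1=\frac12\int(z^2-1)p(z)\,dz. \tag{2.4}
$$

Then $m_1\asymp\zeta^5$ and $m_1=\zeta^5/5+O(\zeta^4)$. With $u=\sigma^2/v^2-1$, Taylor's formula gives, for $|u|\zeta^2\le1$,

$$
\mathbb E\,g(\sigma Z/v)=\int\frac{p(z)}{\sqrt{1+u}}\exp\Big(\frac{z^2u}{2(1+u)}\Big)dz=m_0+m_1u+O(u^2\zeta^7). \tag{2.5}
$$

Thus, if $v$ is close to $\sigma_t$, we can recover $V_t$ from $\Pi(g,v)$ by solving a linear equation.

Two effects limit $\zeta$. Beyond $z^2=|\ln T|$, option prices can be dominated by jumps. In addition, the bias of $\Pi(g,v)$ is roughly $T^{1-r/2}e^{\zeta^2/2}$, which exceeds the noise once $\zeta^2>(5/2-r-\alpha)|\ln T|$. The following sections make these heuristics precise.

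## 3. Efficient Option-Based Volatility Estimation

### 3.1. The Observation Scheme

At log-strikes $k_1<\dots<k_N$, with gaps $\Delta_j=k_j-k_{j-1}$, we observe

$$
\widehat\kappa_T(k_j)=\kappa_T(k_j)+\epsilon_j .
$$

The errors are defined on an extension $(\Omega,\mathcal F,\mathbb P)$ of the original space. Throughout, we write

$$
L=\ln(1/T),\qquad n=\frac{\sqrt T}{\overline\Delta},\qquad\theta=1\wedge\Big(\frac52-r-\alpha\Big),\qquad\zeta^*=\sqrt{\theta L}, \tag{3.1}
$$

with $r$, $\alpha$ and $\overline\Delta$ as in the assumptions below. The last two quantities are used only when $\alpha<5/2-r$. The number of strikes per standard deviation of the return is of order $n$.

### 3.2. Assumptions

Let $r\in[0,2)$ and $\varpi_r(y)=|y|^r1_{\{|y|\le1\}}+|y|1_{\{|y|>1\}}$. Below, $C_t>0$ and $\bar t>t$ are finite $\mathcal F_t$-measurable variables, and $s$ ranges over $[t,\bar t]$.

**A1-r.** *We have $\mathbb E^{\mathbb Q}_t|a_s|\le C_t$ and $\mathbb E^{\mathbb Q}_t\int\varpi_r(y)\nu_s(dy)\le C_t$. If $r<1$, the process $b_s=a_s-\int y\,\nu_s(dy)$ also satisfies $\mathbb E_t^{\mathbb Q}|b_s-b_t|\le C_t(s-t)^{(1-r)/2}$.*

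**A2-r.** *We have $\sigma_t>0$ and $\sigma_s=\sigma_t+\Gamma_s+\Upsilon_s$. The pair $(W_s-W_t,\Gamma_s)$ is centered Gaussian under $\mathbb Q$ given $\mathcal F_t$, and*

$$
\mathbb E_t^{\mathbb Q}\big(\Gamma_s^2+\Upsilon_s^2+|\Upsilon_s|\big)\le C_t(s-t)^{1-r/2}.
$$

**A3.** *The grid is $\mathcal F_t$-measurable. With probability approaching one, $[k_1,k_N]$ contains $[x_t-\sqrt TL,\,x_t+\sqrt TL]$, and every gap that meets the latter interval satisfies $\eta\overline\Delta\le\Delta_j\le\overline\Delta$. Here $\eta\in(0,1]$ is a constant and $\overline\Delta\asymp T^\alpha$ is deterministic, with $\alpha>1/2$.*

**A4.** *Given $\mathcal F^{(0)}$, the errors are independent and centered, and $\mathbb E(\epsilon_j^4|\mathcal F^{(0)})\le C_t(\kappa_T(k_j)\vee T)^4$.*

**A5.** *We have $\mathbb E(\epsilon_j^2|\mathcal F^{(0)})\ge\kappa_T(k_j)^2/C_t$.*

Assumption A5 is needed only for the CLT. All five assumptions follow from those of the CLT in [13], provided that the drift of $\sigma$ has a bounded conditional first moment, which the proofs there also use. To verify A2-r, let $\Gamma$ be the Brownian part of $\sigma$ with its coefficients frozen at time $t$. The remainder $\Upsilon_s$ then has first and second absolute moments of order $s-t$.

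### 3.3. Construction of the Estimator and its Rate of Convergence

The feasible version of (2.2) is

$$
\widehat\Pi(f,v)=f(0)+\sum_{j=2}^Nh_{f,v}(k_j)\widehat\kappa_T(k_j)\Delta_j .
$$

We first need a preliminary estimate of $\sigma_t$. Put $g_0(z)=\chi(|z|-3)$ and $H(v)=\mathbb E g_0(vZ)$, so that $H'<0$ on $(0,\infty)$. Let $\widetilde\sigma$ minimize $|H(v)-\widehat\Pi(g_0,1)|$ over $v\in[L^{-1/4},L^{1/4}]$. Guided by (2.5), we define the one-step estimator

$$
\widehat V(\zeta)=\widetilde\sigma^2\Big(1+\frac{\widehat\Pi(g,\widetilde\sigma)-m_0}{m_1}\Big). \tag{3.2}
$$

**THEOREM 1.** *Suppose A1–A4 hold for some $r\in[0,2)$.*

*(a) We have $\widetilde\sigma^2-V_t=O_p(n^{-1/2}\vee T^{1-r/2})$.*

*(b) Let $\alpha<5/2-r$, and let $\zeta=\zeta_T$ be deterministic with $\zeta\to\infty$ and $\zeta\le\zeta^*$. Then $\widehat V(\zeta)-V_t=O_p(n^{-1/2}\zeta^{-5/2})$. In particular,*

$$
\widehat V(\zeta^*)-V_t=O_p\bigg(\frac{\sqrt{\overline\Delta}}{T^{1/4}|\ln T|^{5/4}}\bigg). \tag{3.3}
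$$

The error in the CLT of [13] is of exact order $n^{-1/2}$, so every admissible $\zeta$ improves on it. The choice $\zeta^2=L/\ln L$ is eventually admissible whenever $\alpha<5/2-r$, and it requires no knowledge of $r$.

### 3.4. Data-Driven Choice of the Cutoff

The full rate (3.3) can also be reached without knowing $r$. We use Lepski's method [9] in the intersection-of-intervals form of [6]. For integers $1\le l\le L^{1/4}$, put $\zeta_l=\sqrt L/l$. Let $I_l$ be the closed interval with center $\widehat V(\zeta_l)$ and half-length $l\,n^{-1/2}\zeta_l^{-5/2}$. Let $\widehat l$ be the smallest index for which $\bigcap_{l\ge\widehat l}I_l$ is nonempty, and let $\widehat V^{ad}$ be the midpoint of this intersection.

**THEOREM 2.** *Suppose A1–A4 hold for some $r\in[0,2)$ with $\alpha<5/2-r$. Then $\widehat V^{ad}-V_t=O_p(n^{-1/2}L^{-5/4})$.*

### 3.5. Feasible CLT

We estimate the errors by the residuals from a Gaussian fit,

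$$
\widehat\epsilon_j=\widehat\kappa_T(k_j)-X_t\widetilde\sigma\sqrt T\,\psi\Big(\frac{|k_j-x_t|}{\widetilde\sigma\sqrt T}\Big),
$$

and set

$$
\widehat{\mathrm{Avar}}(\zeta)=\frac{\widetilde\sigma^4}{m_1^2}\sum_{j=2}^Nh_{g,\widetilde\sigma}(k_j)^2\,\widehat\epsilon_j^{\,2}\Delta_j^2 .
$$

**THEOREM 3.** *Suppose that A5 and the conditions of Theorem 1(b) hold. Then $n\zeta^5\widehat{\mathrm{Avar}}(\zeta)$ and its reciprocal are $O_p(1)$, and the $\mathcal F^{(0)}$-conditional law of*

$$
\frac{\widehat V(\zeta)-V_t}{\sqrt{\widehat{\mathrm{Avar}}(\zeta)}}
$$

*converges in probability to $\mathcal N(0,1)$. In particular, the convergence is $\mathcal F^{(0)}$-stable.*

Because the convergence is conditional, it holds jointly with that of any statistic computed from returns, and the two limits are independent. The estimator can therefore be combined with return-based ones as in [13].

These results are asymptotic. Since $\zeta^*$ grows slowly, they do not establish a gain at any particular traded maturity.

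## 4. The Exact Minimax Risk

In this section $t=0$, $X_0=1$ and $\mathcal F_0$ is trivial. Fix $R\ge3$ and $\varsigma>0$. Let $\mathcal P_T(r,R,\varsigma)$ be the set of all pairs consisting of

- a model (2.1) that satisfies A1-r and A2-r with $\bar t=1$ and $C_t=R$, and has $V_0\in[1/R,R]$;
- a law for the errors under which they are independent and centered, with

$$
\mathbb E\epsilon_j^2\le\varsigma^2(\kappa_T(k_j)\vee T)^2,\qquad\mathbb E\epsilon_j^4\le R\varsigma^4(\kappa_T(k_j)\vee T)^4. \tag{4.1}
$$

For an estimator $\widehat V$ based on the option data, put

$$
\mathcal R_T(\widehat V)=\sup_{\mathcal P_T(r,R,\varsigma)}V_0^{-3/2}\,\mathbb E(\widehat V-V_0)^2 .
$$

**THEOREM 4.** *Let $r\in[0,2)$. Suppose that the grid is deterministic, satisfies A3, lies in $[-1/T,1/T]$, and has $\Delta_j=\overline\Delta$ for all $j$.*

*(a) If $1/2<\alpha<5/2-r$, then*

$$
\lim_{T\downarrow0}\ \frac{\sqrt T\,(\theta|\ln T|)^{5/2}}{\overline\Delta}\ \inf_{\widehat V}\mathcal R_T(\widehat V)=10\,\varsigma^2 .
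$$

*The limit is attained by the projection of $\widehat V(\zeta^*)$ on $[1/R,R]$.*

*(b) If $\alpha\ge5/2-r$, then $\inf_{\widehat V}\mathcal R_T(\widehat V)\asymp T^{2-r}$. This order is attained by the projection of $\widetilde\sigma^2$ on $[1/R,R]$.*

Both lower bounds are proved with models whose volatility is constant. The one in (a) uses Gaussian errors with standard deviations $\varsigma\kappa_T(k_j)(1+o(1))$, so it does not rely on the floor $T$ in (4.1). For $\alpha\le3/2-r$, it uses only Lévy models with one fixed jump measure. For larger $\alpha$, the least favorable models have path-dependent jump compensators. In that range we do not claim that the constant in (a), or the rate in (b), is optimal over the smaller class of Lévy models.

The minimax setting of [13] consists of Lévy models with $1/R\le\sigma\le R$ and $\int((e^{3|y|}-1)\vee1)\nu(dy)\le R$, and of independent errors with law $\mathcal N(0,(\kappa_T(k_j)\vee T)^2)$. The grid is deterministic, with gaps in $[\eta\overline\Delta,\overline\Delta]$ and an expanding range, and $1/2<\alpha<5/2$. It is shown there that the maximal mean squared error of any estimator of $\sigma$ is at least $c\,\overline\Delta/(\sqrt T|\ln T|^{5/2})$. That bound is sharp.

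**COROLLARY 1.** *In this setting, take $r=0$ and let $\widehat\sigma$ be the square root of the projection of $\widehat V(\zeta^*)$ on $[R^{-2},R^2]$. Then, for small $T$,*

$$
\sup\mathbb E(\widehat\sigma-\sigma)^2\le\frac{C\,\overline\Delta}{\sqrt T|\ln T|^{5/2}} .
$$

## 5. Proofs

We normalize $t=0$ and $x_0=0$, and write $\sigma=\sigma_0$, $V=\sigma^2$ and $\rho=1-r/2$. We argue conditionally on $\mathcal F^{(0)}$ and on the event in A3. Thus $\mathbb E$ and $\mathbb P$ integrate over the errors (or over $Z$), and $\mathbb E^{\mathbb Q}$ stands for $\mathbb E_0^{\mathbb Q}$. The unconditional statements follow by dominated convergence.

All bounds hold for sufficiently small $T$. The threshold for $T$ and the positive constants $c,C$ depend only on $\chi$, on the constants in the assumptions, and on upper bounds for $\sigma$ and $1/\sigma$. They do not depend on $\zeta$, and they are uniform over $\mathcal P_T(r,R,\varsigma)$. When $\alpha<5/2-r$, the definition of $\theta$ gives

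$$
\theta/2\le\rho\wedge\tfrac12,\qquad T^{\rho-\theta/2}\le Cn^{-1/2}. \tag{5.1}
$$

### 5.1. Auxiliary Results

The first lemma is a version for general payoffs of the characteristic function expansions in [13, 14, 2]. As in [13], the leading effects of drift and leverage will cancel by symmetry.

**Lemma 1.** *Suppose A1 and A2 hold. There are numbers $\beta_1,\beta_3$, with $|\beta_1|+|\beta_3|\le CT^{\rho/2}$, that have the following property. For every $f\in C^3$ with $|f|_*=\max_{1\le i\le3}\|f^{(i)}\|_\infty<\infty$,*

$$
\Big|\mathbb E^{\mathbb Q}f\Big(\frac{x_T}{\sqrt T}\Big)-\mathbb E(f+\beta_1f'+\beta_3f''')(\sigma Z)\Big|\le C\min\Big\{|f|_*T^{\rho\wedge\frac12},\ (|f|_*+\|f\|_\infty)T^\rho\Big\}.
$$

*If $f$ is even, the terms with $\beta_1$ and $\beta_3$ vanish.*

*Proof.* Put $\Theta_s=1\wedge(|x_s-\sigma W_s|/\sqrt T)$. We first show that

$$
\mathbb E^{\mathbb Q}\Theta_s^2\le CT^\rho,\qquad s\le T. \tag{5.2}
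$$

We split $x_s-\sigma W_s$ into pieces and apply $(1\wedge|u|)^2\le\min(1,|u|,u^2)$ to each. The piece $\int_0^s(\sigma_u-\sigma)dW_u$ contributes at most $CT^\rho$ by A2.

Let $r\ge1$. The drift contributes at most $C\sqrt T\le CT^\rho$. Bound the compensated jumps of size at most $\sqrt T$ in $L^2$, and the others in $L^1$. Their contribution is at most $CT^\rho$, because

$$
\frac{y^2}T\wedge\frac{|y|}{\sqrt T}\le T^{-r/2}\varpi_r(y),\qquad r\ge1. \tag{5.3}
$$

Let $r<1$. The remaining pieces are $b_0s$, $\int_0^s(b_u-b_0)du$ and the sum of the jumps. They contribute at most $CT$, $CT^\rho$ and $CT^\rho$. For the last bound we use the subadditivity of $1\wedge|u|$ and

$$
1\wedge\frac{|y|}{\sqrt T}\le T^{-r/2}\varpi_r(y),\qquad r<1. \tag{5.4}
$$

This proves (5.2).

Now let $F(s,x)=\mathbb Ef\big((x+\sigma\sqrt{T-s}\,Z)/\sqrt T\big)$, with primes denoting derivatives in $x$. Then $\partial_sF+\frac12\sigma^2F''=0$, and for $1\le i\le3$,

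$$
|F^{(i)}|\le|f|_*T^{-i/2},\qquad\mathbb E^{\mathbb Q}F^{(i)}(s,\sigma W_s)=T^{-i/2}\,\mathbb Ef^{(i)}(\sigma Z).
$$

Apply Itô's formula to $F(s,x_s)$. The stochastic integrals are martingales by A1, A2 and these bounds. Hence

$$
\mathbb E^{\mathbb Q}f(x_T/\sqrt T)-\mathbb Ef(\sigma Z)=\int_0^T(B_1(s)+B_2(s))\,ds,
$$

where $B_1(s)=\frac12\mathbb E^{\mathbb Q}[(\sigma_s^2-\sigma^2)F''(s,x_s)]$ and

$$
B_2(s)=\mathbb E^{\mathbb Q}\Big[a_sF'(s,x_s)+\int\big(F(s,x_s+y)-F(s,x_s)-yF'(s,x_s)\big)\nu_s(dy)\Big].
$$

By A2, $\mathbb E^{\mathbb Q}|\sigma_s^2-\sigma^2-2\sigma\Gamma_s|\le CT^\rho$. Also, $|F^{(i)}(s,x_s)-F^{(i)}(s,\sigma W_s)|\le2|f|_*T^{-i/2}\Theta_s$ for $i=1,2$. The Cauchy–Schwarz inequality and (5.2) therefore give

$$
B_1(s)=\sigma\,\mathbb E^{\mathbb Q}[\Gamma_sF''(s,\sigma W_s)]+O(|f|_*T^{\rho-1}).
$$

By Gaussian integration by parts, the leading term equals $\sigma^2\mathrm{Cov}(\Gamma_s,W_s)T^{-3/2}\mathbb Ef'''(\sigma Z)$. We take $\beta_3=\sigma^2T^{-3/2}\int_0^T\mathrm{Cov}(\Gamma_s,W_s)ds$, which is $O(T^{\rho/2})$.

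If $r\ge1$, then (5.3) gives $|B_2(s)|\le C|f|_*T^{\rho-1}$, and we take $\beta_1=0$. If $r<1$, then

$$
B_2(s)=\mathbb E^{\mathbb Q}[b_sF'(s,x_s)]+\mathbb E^{\mathbb Q}\!\int\big(F(s,x_s+y)-F(s,x_s)\big)\nu_s(dy).
$$

By A1 and (5.2), the first term is $b_0T^{-1/2}\mathbb Ef'(\sigma Z)+O(|f|_*T^{\rho-1})$, and we take $\beta_1=b_0\sqrt T$. The second term is bounded by $C|f|_*T^{-1/2}$. By (5.4), it is also bounded by $C(|f|_*+\|f\|_\infty)T^{\rho-1}$. Integrating over $s$ completes the proof. □

**Lemma 2.** *Suppose A1 and A2 hold. Then $\sup_k\kappa_T(k)\le C\sqrt T$. If $1/2<\alpha<5/2-r$, then uniformly in $|z|\le\zeta^*-1/2$,*

$$
\kappa_T(\sigma\sqrt Tz)=\sigma\sqrt T\psi(|z|)\big(1+O(L^{-1/2})\big)\qquad\text{and}\qquad\kappa_T(\sigma\sqrt Tz)\ge T .
$$

*Proof.* Itô's formula for $\sqrt{1+x^2}$ gives $\mathbb E^{\mathbb Q}(x_T^2\wedge|x_T|)\le CT$, and so $\mathbb E^{\mathbb Q}|x_T|\le C\sqrt T$. By A1, $|\mathbb E^{\mathbb Q}x_T|\le CT$. For $|k|\le1$,

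$$
|(e^k-e^x)^+-(k-x)^+|\le C\big(k^2+(x^2\wedge|x|)\big).
$$

Using put–call parity for $k>0$, we obtain

$$
\kappa_T(k)=\mathbb E^{\mathbb Q}(\pm x_T-|k|)^++O(T+k^2), \tag{5.5}
$$

with the plus sign for $k>0$ and the minus sign for $k\le0$. The first claim follows because $\kappa_T$ is largest at zero.

For the second claim, let $z>0$. The other case is symmetric. By (2.3),

$$
\psi(z)\ge cL^{-1}T^{\theta/2}e^{\zeta^*/2}, \tag{5.6}
$$

and $e^{\zeta^*/2}$ exceeds every power of $L$. Mollifying $(y-\sigma z\pm1/L)^+$ with a smooth density supported in $[-1/L,1/L]$ yields functions $f_\pm$ with $|f_\pm|_*\le CL^2$ and

$$
(y-\sigma z-2/L)^+\le f_-(y)\le(y-\sigma z)^+\le f_+(y)\le(y-\sigma z+2/L)^+ .
$$

Apply Lemma 1 to $f_\pm$. By (2.3), $\mathbb Ef_\pm(\sigma Z)=\sigma\psi(z)(1+O(L^{-1/2}))$. The derivatives of $f_\pm$ vanish below $\sigma z-2/L$, so the terms with $\beta_1,\beta_3$ are $O(T^{\rho/2}L^3\psi(z))$. By (5.1), the remainder in Lemma 1 is $O(L^2T^{\theta/2})$, as is the remainder in (5.5) divided by $\sqrt T$. By (5.6), all these errors are $O(L^{-1/2}\psi(z))$. The bound $\kappa_T\ge T$ then follows from (5.6) and $\theta\le1$. □

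We will use that the error of a Riemann sum is at most the mesh times the total variation of the integrand, and that $\kappa_T$ is monotone on each side of zero.

**Lemma 3.** *Suppose A1–A4 hold, and put $\mathcal E=\widehat\Pi(g_0,1)-H(\sigma)$. Then $\mathbb E\mathcal E^4\le C(n^{-2}+T^{4\rho})$, and $|\widetilde\sigma-\sigma|\le C|\mathcal E|$ whenever $|\mathcal E|\le c$.*

*Proof.* Lemma 1 gives $\Pi(g_0,1)-H(\sigma)=O(T^\rho)$. The function $h_{g_0,1}$ is supported in $|k|\le2\sqrt T$, and its supremum and total variation are at most $C/T$. By Lemma 2, the Riemann sum error is $O(1/n)$. The observation errors contribute at most $Cn$ independent centered terms, each with $L^4$ norm at most $C/n$. Their sum has fourth moment $O(n^{-2})$. The last claim holds because $H$ is decreasing and $H'\le-c$ on $[\sigma/2,2\sigma]$. □

For the rest of this subsection, let $\alpha<5/2-r$. Put $\mathcal A=\{|\mathcal E|\le n^{-1/6}\}$ and $\mathcal J=[\sigma-n^{-1/8},\sigma+n^{-1/8}]$. By Lemma 3 and (5.1),

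$$
\mathbb P(\mathcal A^c)\le Cn^{-4/3},\qquad\widetilde\sigma\in\mathcal J\ \text{ on }\mathcal A,\qquad\mathbb E[(\widetilde\sigma-\sigma)^41_{\mathcal A}]\le Cn^{-2}. \tag{5.7}
$$

Write $z=k/(\sigma\sqrt T)$ and $z_j=k_j/(\sigma\sqrt T)$. From here through Section 5.5, sums over $j$ are restricted to $|z_j|\le\zeta-1/2$, so they have at most $Cn\zeta$ terms. For these $j$ define

$$
\bar\epsilon_j=\frac{\epsilon_j}{\kappa_T(k_j)},\qquad w_j(v)=\frac{v^2}{m_1}h_{g,v}(k_j)\kappa_T(k_j)\Delta_j,\qquad S(v)=\sum_jw_j(v)\bar\epsilon_j ,
$$

and abbreviate $w_j=w_j(\sigma)$ and $S=S(\sigma)$. For $\zeta\le\zeta^*$, A4 and Lemma 2 give $\mathbb E\bar\epsilon_j^4\le C$.

**Lemma 4.** *Suppose A1–A4 hold and $\alpha<5/2-r$. Uniformly in $\zeta\in[4,\zeta^*]$,*

$$
\sum_j\frac{\overline\Delta}{\Delta_j}w_j^2=\frac{10\sigma^3}{n\zeta^5}\big(1+O(\zeta^{-1})\big),\qquad|w_j|\le\frac C{n\zeta^3},\qquad\sup_{v\in\mathcal J}|w_j'(v)|\le\frac{C\zeta}n, \tag{5.8}
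$$

$$
\mathbb E\big[(\widehat V(\zeta)-V-S)^21_{\mathcal A}\big]\le C\big(n^{-1}e^{-2\zeta}+n^{-9/8}\big). \tag{5.9}
$$

*Proof.* The function $g$ is even and supported in $[-\zeta+1,\zeta-1]$, and $|g^{(i)}|\le C\zeta^{2+i}/\phi$ for $0\le i\le3$. Let $v\in\mathcal J$. Since $\zeta^2n^{-1/8}\to0$, the function $h_{g,v}$ vanishes unless $|z|\le\zeta-1/2$. On that set,

$$
|h_{g,v}|+\sqrt T|\partial_kh_{g,v}|+|\partial_vh_{g,v}|\le\frac{C\zeta^6}{T\phi(z)},\qquad\kappa_T(k)\le C\sqrt T\phi(z), \tag{5.10}
$$

the second bound by Lemma 2. This proves the last inequality in (5.8).

For $|z|\le\zeta-2$ we have $\phi g''=z^4+5z^2+2$, so $\psi(|z|)g''(z)=z^2+O(1)$ by (2.3). For $|z|>\zeta-2$, this product is $O(\zeta^2)$. Lemma 2 and $\zeta\le\sqrt L$ now give

$$
w_j=\frac{\sigma\Delta_j}{m_1\sqrt T}\times\begin{cases}z_j^2+O(\zeta),&|z_j|\le\zeta-2,\\O(\zeta^2),&\text{otherwise.}\end{cases}
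$$

The bound on $|w_j|$ follows. Moreover,

$$
\sum_j\frac{w_j^2}{\Delta_j}=\frac{\sigma^3}{m_1^2\sqrt T}\Big(\frac25\zeta^5+O(\zeta^4)\Big).
$$

Together with $m_1=\zeta^5/5+O(\zeta^4)$, this completes (5.8).

To prove (5.9), we bound two deterministic errors, uniformly in $v\in\mathcal J$. First, the even function $f=g(\cdot/v)$ satisfies

$$
|f|_*+\|f\|_\infty\le C\zeta^5e^{(\zeta-1)^2/2}\le C\zeta^5T^{-\theta/2}e^{-\zeta}.
$$

Lemma 1 and (5.1) yield

$$
|\Pi(g,v)-\mathbb Eg(\sigma Z/v)|\le C\zeta^5n^{-1/2}e^{-\zeta}.
$$

Second, divide $|z|\le\zeta-1/2$ into at most $C\zeta^2$ intervals of length at most $1/\zeta$, with zero among the endpoints. On each of them $\kappa_T$ is monotone and $\phi$ varies by a bounded factor. By (5.10), the total variation of $h_{g,v}\kappa_T$ is at most $C\zeta^8/\sqrt T$. The Riemann sum error is thus at most $C\zeta^8/n$.

Combining these bounds with (2.5), we obtain on $\mathcal A$

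$$
|\widehat V(\zeta)-V-S(\widetilde\sigma)|\le C\big(\zeta^2(\widetilde\sigma-\sigma)^2+n^{-1/2}e^{-\zeta}+\zeta^3/n\big).
$$

It remains to handle the dependence of $\widetilde\sigma$ on the errors. By (5.8), $\mathbb ES'(v)^2\le C\zeta^3/n$ on $\mathcal J$. Hence

$$
\mathbb E\sup_{v\in\mathcal J}|S(v)-S|^2\le|\mathcal J|\int_{\mathcal J}\mathbb ES'(v)^2dv\le C\zeta^3n^{-5/4}.
$$

Now (5.9) follows from (5.7), since $\zeta\le\sqrt L$ and $n$ grows like a power of $1/T$. □

In particular, uniformly in $\zeta\in[4,\zeta^*]$,

$$
\mathbb E\big[(\widehat V(\zeta)-V)^21_{\mathcal A}\big]\le Cn^{-1}\zeta^{-5}. \tag{5.11}
$$

### 5.2. Proof of Theorem 1

Part (a) follows from Lemma 3. Part (b) follows from (5.7) and (5.11). □

### 5.3. Proof of Theorem 2

Fix an integer $l_0\ge\theta^{-1/2}$. For small $T$, all $\zeta_l$ with $l\ge l_0$ lie in $[4,\zeta^*]$. By (5.11) and Chebyshev's inequality,

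$$
\mathbb P(V\notin I_l\text{ for some }l\ge l_0)\le\mathbb P(\mathcal A^c)+C\sum_{l\ge l_0}l^{-2}\le o(1)+C/l_0 .
$$

Outside this event we have $\widehat l\le l_0$, so both $V$ and $\widehat V^{ad}$ belong to $I_{l_0}$. Their distance is then at most $2l_0^{7/2}n^{-1/2}L^{-5/4}$. Since $l_0$ can be taken arbitrarily large, the result follows. □

### 5.4. Proof of Theorem 3

Let $s_T^2=\mathbb ES^2$. By A3–A5 and (5.8), we have $s_T^2\asymp n^{-1}\zeta^{-5}$ and $s_T^{-4}\sum_jw_j^4\le C/(n\zeta)\to0$. Lyapunov's theorem gives $S/s_T\to\mathcal N(0,1)$ in law. By (5.7) and (5.9), the same holds for $(\widehat V(\zeta)-V)/s_T$. Chebyshev's inequality also gives $s_T^{-2}\sum_jw_j^2\bar\epsilon_j^2\to1$ in probability.

On $\mathcal A$, Lemma 2 and (2.3) show that $\widehat\epsilon_j/\kappa_T(k_j)=\bar\epsilon_j+\iota_j$ with $|\iota_j|\le CL^{-1/2}$, and

$$
\widehat{\mathrm{Avar}}(\zeta)=\sum_jw_j(\widetilde\sigma)^2(\bar\epsilon_j+\iota_j)^2 .
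$$

By the triangle inequality in $\ell^2$ and (5.8),

$$
\Big|\widehat{\mathrm{Avar}}(\zeta)^{1/2}-\Big(\sum_jw_j^2\bar\epsilon_j^2\Big)^{1/2}\Big|\le CL^{-1/2}s_T+C\zeta n^{-9/8}\Big(\sum_j(1+\bar\epsilon_j^2)\Big)^{1/2}.
$$

The last term is $O_p(\zeta^{3/2}n^{-5/8})=o_p(s_T)$. Thus $\widehat{\mathrm{Avar}}(\zeta)/s_T^2\to1$ in probability. The whole argument was conditional on $\mathcal F^{(0)}$, so Slutsky's lemma proves the theorem. □

### 5.5. Proof of the Upper Bounds in Theorem 4 and of Corollary 1

Projection on $[1/R,R]$ does not increase the error, and it bounds the error by $R$. For (a), take $\zeta=\zeta^*$. By (5.7), the event $\mathcal A^c$ contributes $O(n^{-4/3})$ to the risk. Lemma 2 and (4.1) give $\mathbb E\bar\epsilon_j^2\le\varsigma^2$. By (5.8) and (5.9), the mean squared error is therefore at most

$$
\frac{10\,\varsigma^2\sigma^3}{n(\zeta^*)^5}(1+o(1)),
$$

uniformly over the class.

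This argument holds for every deterministic grid that satisfies A3. The models and errors of Corollary 1 belong to $\mathcal P_T(0,R',1)$ for some $R'$, and the square root is Lipschitz on $[R^{-2},R^2]$. This proves the corollary.

For (b), Lemma 3 shows that the error of the projection of $\widetilde\sigma^2$ is always at most $C|\mathcal E|$. Since $\alpha\ge5/2-r$, we have $\mathbb E\mathcal E^2\le C(n^{-1}+T^{2\rho})\le CT^{2-r}$. □

### 5.6. Proof of the Lower Bound in Theorem 4(a)

**Step 1: A family of models.** Put

$$
\Lambda(y)=\frac{e^{y/2-4|y|}}{1+y^2}.
$$

This function satisfies

$$
\Lambda(-y)=e^{-y}\Lambda(y),\qquad\Lambda(y)\le e^{6|k-y|}\Lambda(k),\qquad\Lambda(k)\ge e^{-6|k|},\qquad\Lambda*\Lambda\le C\Lambda . \tag{5.12}
$$

Let $J$ be a compound Poisson process with Lévy density $\lambda e^{-y}\Lambda(y)$. The constant $\lambda>0$ is chosen so small that the integral of $\varpi_r(y)+e^y-1-y$ against this density is at most $1/2$. By (5.12), $e^J$ is a martingale. Apart from an atom at zero, $J_T$ has a density that lies between $cTe^{-y}\Lambda(y)$ and $CTe^{-y}\Lambda(y)$.

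Let $\sigma^2\in[1/R,R]$ and $\xi_s=\sigma W_s-\sigma^2s/2$. Given $\delta\in(0,T)$ and $\gamma\in[0,1/2]$, let $\tau$ be uniform on $(T-\delta,T]$ with probability $\gamma$, and infinite otherwise. We take $W$, $J$ and $\tau$ independent. Given these, draw $Y$ from $K(\xi_{T-\delta},\cdot)$, where $K$ is a Markov kernel with $\int e^yK(u,dy)=1$. Set

$$
x_s=\xi_s+J_s+Y1_{\{\tau\le s\}}. \tag{5.13}
$$

We use the filtration generated by $W$, $J$ and the marked point $(\tau,Y)$. In it, $W$ is a Brownian motion and

$$
\nu_s(dy)=\lambda e^{-y}\Lambda(y)dy+\lambda'_sK(\xi_{T-\delta},dy)\quad\text{on }\mathbb R\setminus\{0\},
$$

where the intensity $\lambda'_s$ of $\tau$ is at most $2\gamma/\delta$ and vanishes outside $(T-\delta,T]$.

Since $\int(e^y-1)\nu_s(dy)=0$, the process $X=e^x$ is a local martingale. It has constant mean, so it is a martingale. Further,

$$
b_s=-\frac{\sigma^2}2,\qquad a_s=-\frac{\sigma^2}2-\int(e^y-1-y)\nu_s(dy).
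$$

The volatility is constant and $R/2+1\le R$. Hence the model satisfies A1-r and A2-r with constant $R$ as soon as

$$
\frac{2\gamma}\delta\,\mathbb E^{\mathbb Q}\big[\varpi_r(Y)+e^Y-1-Y\big]\le\frac12 . \tag{5.14}
$$

**Step 2: Choice of the kernel.** Fix $\sigma_*$ with $\sigma_*^2\in(1/R,R)$, and let $\sigma$ range over $\Sigma=[\sigma_*-n^{-1/2},\sigma_*+n^{-1/2}]$. In the rest of this subsection, $\zeta=\zeta^*$ and $z=k/(\sigma_*\sqrt T)$, and all bounds are uniform in $\sigma\in\Sigma$.

Assume first that $\theta<1$. The case $\theta=1$ is treated at the end of Step 4. We choose $K$ so that the extra jump cancels the effect of $\sigma$ on the options with $|z|>\zeta+2$. Put

$$
A=\sqrt TL,\qquad\delta=TL^{-3},\qquad\gamma=T^\rho L^{-6}.
$$

Let $q_0$ be the probability density proportional to $e^{-y/2-|y|/A}$. Its normalizing factor is of order $1/A$, and $\int e^yq_0(y)dy=1$ by symmetry. Define

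$$
D(k)=\sqrt T\phi(z)\,\big(1-\chi(|z|-\zeta-3)\big)\,\chi(|z|-2\sqrt L-2),\qquad d(k)=(e^{-k}D'(k))' .
$$

Then $D$ equals $\sqrt T\phi(z)$ for $\zeta+2\le|z|\le2\sqrt L$, and it vanishes unless $\zeta+1\le|z|\le2\sqrt L+1$. In particular, its support lies in $[-A,A]$. Integration by parts gives

$$
\int d(y)\,dy=\int e^yd(y)\,dy=0,\qquad\int(e^y-e^k)^+d(y)\,dy=D(k). \tag{5.15}
$$

Let $K(u,\cdot)$ have the density

$$
q_0(y)-\frac{\sigma-\sigma_*}{\gamma}\,\frac{1_{\{|u|\le A\}}}{\mathbb Q(|\xi_{T-\delta}|\le A)}\,d(u+y). \tag{5.16}
$$

The second term vanishes unless $|y|\le2A$, where $q_0\ge c/A$. We have $|d|\le CT^{-1/2}L\,T^{\theta/2}e^{-\zeta}$. Also, $n^{-1/2}T^{\theta/2}\le CT^\rho$, because $\theta=5/2-r-\alpha$. The second term is therefore at most $CL^8e^{-\zeta}/A=o(1/A)$ in absolute value.

Thus (5.16) lies between $q_0/2$ and $2q_0$. By (5.15), $K$ is a Markov kernel with $\int e^yK(u,dy)=1$. The left side of (5.14) is at most $C\gamma A^r/\delta=CL^{r-3}\to0$, so the models belong to the class.

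**Step 3: Sensitivity of the option prices.** Denote the out-of-the-money prices of the model by $\kappa_\sigma$, and derivatives in $\sigma$ by a dot. For a random variable $B$, write $(B\star f)(k)=\mathbb E^{\mathbb Q}[e^Bf(k-B)]$. Adding an independent variable $B$ to the terminal log-price changes a call price function $f$ into $B\star f$.

Let $\mathsf c_\sigma^{BS}$ be the Black–Scholes call price, let $Y_0$ have density $q_0$, and put $U=\xi_T-\xi_{T-\delta}$. By (5.15) and (5.16), the call price in model (5.13) is $J_T\star\mathsf c_\sigma$, where

$$
\mathsf c_\sigma=(1-\gamma)\mathsf c_\sigma^{BS}+\gamma\,Y_0\star\mathsf c_\sigma^{BS}-(\sigma-\sigma_*)\,U\star D .
$$

By put–call parity, $\dot\kappa_\sigma=J_T\star\dot{\mathsf c}_\sigma$.

The Black–Scholes vega is

$$
\mathsf v_\sigma(k)=\sqrt T\,e^{k/2-\sigma^2T/8}\,\phi\big(k/(\sigma\sqrt T)\big).
$$

For $|z|\le2\sqrt L$, it equals $\sqrt T\phi(z)(1+o(1))$. For $|z|>2\sqrt L$, both $\mathsf v_\sigma(k)$ and $\sqrt T\phi(z)$ are at most $C\sqrt Te^{-0.45z^2}\le CT^2e^{-7|k|}$. Using $|y|\ge|k|-|k-y|$ and $A\ge\sqrt T$, we also find

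$$
(Y_0\star\mathsf v_\sigma)(k)\le C\frac TA\,e^{k/2-|k|/A}.
$$

Next we show that

$$
|(U\star D)(k)-D(k)|+|\partial_\sigma(U\star D)(k)|\le CL^{-1/4}\sqrt T\phi(z)+CT^2e^{-7|k|}. \tag{5.17}
$$

Note that $|\partial_\sigma U|\le C(|U|+\delta)$. If $|U|\le\sqrt TL^{-3/4}$, then $|D|+|D'|\le C\sqrt L\phi(z)$ between $k$ and $k-U$. This event thus contributes the first term. For its complement, use $|D(k-U)|+|D'(k-U)|\le Ce^{7|U|-7|k|}$. Since $U$ is Gaussian with mean and variance of order $TL^{-3}$, the complement has probability at most $2e^{-cL^{3/2}}$. The Cauchy–Schwarz inequality gives the second term, and (5.17) follows.

Collecting these bounds, we get

$$
|\dot{\mathsf c}_\sigma(k)|\le\sqrt T\phi(z)\big(1_{\{|z|\le\zeta+2\}}+o(1)1_{\{|z|\le2\sqrt L\}}\big)+C\gamma\frac TAe^{k/2-|k|/A}+CT^2e^{-7|k|}. \tag{5.18}
$$

Hence $\int e^{6|k|}|\dot{\mathsf c}_\sigma(k)|dk\le CT$. The upper bound for the density of $J_T$ and (5.12) now give

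$$
|\dot\kappa_\sigma(k)|\le|\dot{\mathsf c}_\sigma(k)|+CT^2\Lambda(k). \tag{5.19}
$$

**Step 4: Lower bounds for the option prices.** Put $\underline\kappa(k)=\inf_{\sigma\in\Sigma}\kappa_\sigma(k)$. We apply Jensen's inequality in three ways.

First, conditioning on $W$ shows that $\kappa_\sigma(k)$ is at least the Black–Scholes price $\int_0^\sigma\mathsf v_v(k)dv$. Since $\int_0^\sigma\phi(a/v)dv=\sigma\psi(|a|/\sigma)$,

$$
\underline\kappa(k)\ge(1-o(1))\,\sigma_*\sqrt T\psi(|z|),\qquad|z|\le2\sqrt L .
$$

Second, conditioning on $J$ shows that $\kappa_\sigma(k)$ is at least the price of the option on $e^{J_T}$. Keep only the values of $J_T$ that are in the money by between $1$ and $2$. This gives

$$
\underline\kappa(k)\ge cT\Lambda(k),\qquad k\in\mathbb R .
$$

Third, since (5.16) is at least $q_0/2$, the price $\kappa_\sigma(k)$ is at least $\gamma/2$ times the price of the option on $e^{\xi_T+J_T+Y_0}$, with $Y_0$ independent. The latter is at least the price of the option on $e^{Y_0}$. Keep only the values of $Y_0$ that are in the money by between $A$ and $2A$. This gives

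$$
\underline\kappa(k)\ge c\gamma Ae^{k/2-|k|/A},\qquad k\in\mathbb R .
$$

By the third bound, the second term of (5.18) divided by $\underline\kappa$ is at most $CL^{-2}$. By the second bound, it is at most $CA^{-1}e^{-|k|/(2A)}\le CT$ when $|k|>3AL$. Using (2.3) and (5.19), we arrive at

$$
\frac{|\dot\kappa_\sigma(k)|}{\underline\kappa(k)}\le\frac{z^2+3}{\sigma_*}\big(1_{\{|z|\le\zeta+2\}}+o(1)1_{\{|z|\le2\sqrt L\}}\big)+\frac C{L^2}1_{\{|k|\le3AL\}}+CT . \tag{5.20}
$$

If $\theta=1$, we take $\gamma=0$ and $D=0$, so that $x$ is a Lévy process and $\dot{\mathsf c}_\sigma=\mathsf v_\sigma$. The only change in the bounds is on $\zeta+2<|z|\le2\sqrt L$. There $\mathsf v_\sigma\le CTe^{-2\zeta}=o(\underline\kappa)$, so (5.20) holds in this case too.

**Step 5: The information bound.** Let the errors be independent with laws $\mathcal N(0,\varsigma^2\underline\kappa(k_j)^2)$. They satisfy (4.1) for every $\sigma\in\Sigma$. By (5.20), $\kappa_\sigma/\underline\kappa=1+O(Ln^{-1/2})$, which justifies the remark on the errors after Theorem 4.

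The error variances do not depend on $\sigma$, so the Fisher information is

$$
\mathcal I(\sigma)=\frac1{\varsigma^2}\sum_{j=1}^N\frac{\dot\kappa_\sigma(k_j)^2}{\underline\kappa(k_j)^2}.
$$

The mesh of the grid in the variable $z$ is $1/(\sigma_*n)$, and $N\le C/(T\overline\Delta)$. The sums of squares over the grid of the four terms in (5.20) are therefore

$$
\frac{2n\zeta^5}{5\sigma_*}(1+o(1)),\qquad o(nL^{5/2}),\qquad O(nL^{-2}),\qquad O(n\sqrt T).
$$

Consequently, $\mathcal I(\sigma)\le(1+o(1))\,2n\zeta^5/(5\varsigma^2\sigma_*)$.

Let $\pi$ be the squared-cosine density on $\Sigma$. It vanishes at the endpoints and has $\int(\pi')^2/\pi\le Cn$. For any estimator $\widehat V$, the van Trees inequality [5] states that

$$
\int_\Sigma\mathbb E_\sigma(\widehat V-\sigma^2)^2\pi(\sigma)d\sigma\ge\frac{\big(\int_\Sigma2\sigma\pi(\sigma)d\sigma\big)^2}{\int_\Sigma\mathcal I\pi+\int_\Sigma(\pi')^2/\pi}.
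$$

It applies because the observations are Gaussian, with fixed variances and with means that are continuously differentiable in $\sigma$. The right side is at least $(1-o(1))\,10\varsigma^2\sigma_*^3/(n\zeta^5)$. Since $\sigma\to\sigma_*$ uniformly on $\Sigma$, the lower bound follows. □

### 5.7. Proof of the Lower Bound in Theorem 4(b)

We construct a model with unit volatility whose option prices at maturity $T$ are exactly those of a Black–Scholes model with higher volatility. The construction is in the spirit of the discontinuous martingales with Gaussian marginals in [10] and [7].

In (5.13), omit $J$ and take $\sigma=1$, $\delta=T/2$ and $\gamma=c_0T^\rho$, where $c_0>0$ is a small constant. Let $\ell_u$ be the density of $\mathcal N(-u/2,u)$, so that $\xi_{T-\delta}$ has density $\ell_\delta$. Put

$$
q=\ell_\delta+\gamma^{-1}\big(\ell_{\delta(1+\gamma)}-\ell_\delta\big).
$$

This is a probability density, because

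$$
\ell_{\delta(1+\gamma)}/\ell_\delta\ge(1+\gamma)^{-1/2}e^{-\delta\gamma/8}\ge1-\gamma .
$$

The images of $\ell_\delta$ and $q$ under the exponential map both have mean one. Every call price is larger under the second, since Black–Scholes prices increase with variance. The second law therefore dominates the first in convex order.

Strassen's theorem [12] states that two laws with finite means that are ordered in this way are the marginals of a one-step martingale. Hence there is a kernel $K$ with $\int e^yK(u,dy)=1$ such that $\xi_{T-\delta}+Y$ has density $q$.

Direct computation gives $\mathbb E^{\mathbb Q}Y=-\delta/2$ and $\int y^2q(y)dy\le CT$, and so $\mathbb E^{\mathbb Q}Y^2\le CT$, with $C$ independent of $c_0$. Since $\varpi_r(y)\le|y|^r+y^2$, the left side of (5.14) is at most $C\gamma T^{r/2-1}=Cc_0$. The model thus belongs to the class when $c_0$ is small.

The density of $x_T$ is

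$$
\big((1-\gamma)\ell_\delta+\gamma q\big)*\ell_\delta=\ell_{T(1+\gamma/2)} .
$$

This is also the terminal density in the Black–Scholes model with variance $1+\gamma/2$, which belongs to the class. The two models have the same option prices at every strike. With a common error law, including the one with no errors, they generate the same distribution of the data. Their spot variances differ by $\gamma/2$, so every estimator has mean squared error at least $\gamma^2/16=c_0^2T^{2-r}/16$ in one of them. □

## References

[1] Carr, P. and D. Madan (2001). Optimal Positioning in Derivative Securities. *Quantitative Finance 1*, 19–37.

[2] Chong, C. H. and V. Todorov (2022). Short-Time Expansion of Characteristic Functions in a Rough Volatility Setting with Applications. arXiv:2208.00830.

[3] Chong, C. H. and V. Todorov (2023). Volatility of Volatility and Leverage Effect from Options. arXiv:2305.04137.

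[4] Friz, P., S. Gerhold, and A. Pinter (2016). Option Pricing in the Moderate Deviations Regime. arXiv:1604.01281.

[5] Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli 1*, 59–79.

[6] Goldenshluger, A. and A. Nemirovski (1997). On Spatially Adaptive Estimation of Nonparametric Regression. *Mathematical Methods of Statistics 6*, 135–170.

[7] Hamza, K. and F. C. Klebaner (2006). A Family of Non-Gaussian Martingales with Gaussian Marginals. arXiv:math/0604127.

[8] Jacod, J. and M. Reiß (2014). A Remark on the Rates of Convergence for Integrated Volatility Estimation in the Presence of Jumps. *Annals of Statistics 42*, 1131–1144.

[9] Lepski, O. V. (1990). On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications 35*, 454–466.

[10] Madan, D. and M. Yor (2002). Making Markov Martingales Meet Marginals: With Explicit Constructions. *Bernoulli 8*, 509–536.

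[11] Mijatović, A. and P. Tankov (2016). A New Look at Short-Term Implied Volatility in Asset Price Models with Jumps. *Mathematical Finance 26*, 149–183.

[12] Strassen, V. (1965). The Existence of Probability Measures with Given Marginals. *Annals of Mathematical Statistics 36*, 423–439.

[13] Todorov, V. (2019). Nonparametric Spot Volatility from Options. *Annals of Applied Probability 29*, 3590–3636.

[14] Todorov, V. (2021). Higher-Order Small Time Asymptotic Expansion of Itô Semimartingale Characteristic Function with Application to Estimation of Leverage from Options. *Stochastic Processes and their Applications 142*, 671–705.

[15] Todorov, V. and Y. Zhang (2023). Bias Reduction in Spot Volatility Estimation from Options. *Journal of Econometrics 234*, 53–81.
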